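\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\OPTLP}{\mathrm{OPT}_{\mathrm{LP}}}
\newcommand{\REW}{\mathrm{REW}}
\newcommand{\regret}{\mathrm{regret}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{BEYOND THE SPERNER WIDTH: NEAR-MINIMAX REGRET FOR BUDGETED FEATURE ACQUISITION WITH NEAREST-MEAN CLASSIFIERS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online Active Feature Acquisition (AFA), a learner with a global budget buys some of the $V$ features of each sample, predicts its label, and then sees the truth. For the nearest-class-mean predictor, Odeh, Huang and El Gamal state a regret bound of order $V^{-1/4}\sqrt{2^VT}$ over $T$ rounds. The factor $V^{-1/4}$ comes from the Sperner width of the subset lattice, and it cannot be improved for general predictors. We determine how far it can be improved for theirs. With two classes and a long horizon, the minimax regret is $V^{-1/2}\sqrt{2^VT}$ for bounded real features and $V^{-3/4}\sqrt{2^VT}$ for binary features, up to powers of $\log V$. No power of $V$ or of $\log T$ is hidden. The lower bounds hold even when the class means are known and the nearest-mean rule is Bayes optimal on every subset. The upper bounds allow arbitrary dependence among the features. They rest on a distribution-free fact: for almost every subset, the sign of a subset sum can be guessed with a random summand hidden, with error probability about $V^{-1/2}$.
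\end{abstract}

\section{Introduction}
\label{sec:intro}

A classifier that pays for its inputs has to learn which of them are worth buying. With $V$ features there are $2^V$ possible purchases, and each reveals only part of a sample. The cost of learning therefore depends on how much one purchase says about the others.

Zolghadr et al.~\cite{zolghadr} studied this question under the name online probing, with the feature costs added to the loss. For free labels they obtained regret scaling as $\sqrt{2^VT}$. They also gave a predictor class that forces regret $\Omega(\sqrt{WT})$, where
\[
W:=\binom{V}{\lfloor V/2\rfloor}=\Theta\big(2^V/\sqrt V\big)
\]
is the width of the subset lattice. The same quantity arises from feedback graphs, whose regret at long horizons is governed by the independence number up to logarithmic factors~\cite{alon,eldowa,kocak}. These lower bounds are free to choose unrelated rewards for incomparable actions. They do not settle the case in which one classifier is shared by all subsets.

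Odeh, Huang and El Gamal~\cite{odeh} consider that case. They treat online AFA as a Bandits with Knapsacks (BwK) problem~\cite{bwk} and predict with the nearest estimated class mean. Since a purchase reveals the reward of each of its subsets, they invoke Sperner's theorem and state the bound
\begin{equation}
\mathcal O\Big(\sqrt{K\,2^V\,\OPTLP/\sqrt V}+\OPTLP/\sqrt B\Big)
\label{eq:source}
\end{equation}
for $K$ classes, budget $B$ and benchmark reward $\OPTLP\in[T/K,T]$. This gains a factor $V^{1/4}$ over BwK with $2^V$ arms. They give no lower bound, and the results above suggest that $V^{1/4}$ is the limit.

We show that it is not, and we locate the limit. First, we prove that no learner gains more than $V^{1/2}$, up to a power of $\log V$. Second, we give an algorithm, \emph{LOO-Bandit}, that attains this gain up to a power of $\log V$. It learns about a set $S$ from purchases that \emph{miss} one feature of $S$, which subset feedback ignores. Third, we show that the optimal gain for binary features is $V^{3/4}$, and that the leading term then grows at most as $\sqrt{\log K}$ with the number of classes. Our proofs do not rely on~\eqref{eq:source}.

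\section{Problem Formulation}
\label{sec:problem}

We use the protocol of~\cite{odeh}. The samples $(X_t,Y_t)\in[-1,1]^{V+1}\times[K]$, $t\le T$, are i.i.d.\ from an unknown law $\mathcal P$, and $K\ge2$. Feature $0$ is free and may be constant. Feature $v\in[V]$ has a known cost $c_v\ge0$. We write $c(S):=\sum_{v\in S}c_v$ and assume $c([V])\le1$. The features are \emph{binary} if it is known that $X_{t,v}\in\{\pm1\}$ for all $v\in[V]$.

In round $t$ the learner picks $S_t\subseteq[V]$ using the past and its own randomness. It sees $X_{t,S_t}$, predicts a label, and then sees $Y_t$. A subscript $S$ always includes coordinate $0$. The total cost may not exceed $B=qT$, where $q\in(0,1]$. Let $\REW$ be the number of correct predictions, and let $\mu^*(S)$ be the Bayes accuracy given $X_S$. With $\Delta_q$ the set of distributions $p$ on subsets satisfying $\sum_Sp(S)c(S)\le q$, define
\[
\OPTLP:=T\max_{p\in\Delta_q}\sum_Sp(S)\mu^*(S),
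\qquad
\regret(T):=\OPTLP-\E[\REW].
\]
For $\theta=(\theta_y)_{y\in[K]}$, the nearest-mean rule on $S$ predicts $\arg\min_y\|x_S-\theta_{y,S}\|_2^2$, with ties going to the smallest label. Its accuracy is $\mu(S;\theta)$. The true class means are $\theta^*$.

Throughout, $V$ exceeds an absolute constant, and $C$ denotes absolute constants that may change between occurrences. Logarithms are natural, $j:=\lceil\log V\rceil$, and $\sgn 0=0$. For a function $f$ on subsets, $\|f\|_j:=(2^{-V}\sum_S|f(S)|^j)^{1/j}$.

\section{Proposed Method}
\label{sec:method}

Suppose that purchases are spread evenly over the middle layer of the lattice. A set $S\setminus i$ is then observed about $V/2$ times as often as $S$. Any part of the reward of $S$ that can be computed without feature $i$ is therefore cheap to estimate. \emph{LOO-Bandit} (leave one out) makes the remaining part small.

\subsection{Guessing with one feature hidden}
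\label{sec:guess}

Fix an estimate $\hat\theta$. For a sample $(x,y)$ and a rival label $y'$, define the \emph{votes}
\[
a_v:=(x_v-\hat\theta_{y',v})^2-(x_v-\hat\theta_{y,v})^2,
\qquad
a(S):=a_0+\sum_{v\in S}a_v .
\]
The signs of $a(S)$ for the $K-1$ rivals determine whether the prediction on $S$ is correct. We want to guess $\sgn a(S)$ without $a_i$. The simple guess $\sgn a(S\setminus i)$ can fail on the whole middle layer, for example when $a_v=1$ for all $v\ge1$ and $a_0=\frac12-\lfloor V/2\rfloor$. We instead impute $a_i$ by robust regression on earlier samples.

Let $a^1,\dots,a^V$ be independent copies of $a$, called \emph{references}. Let $\mathcal M\subseteq\mathbb R^{[V]}$ be the union of the subspaces spanned by $j-1$ references, with coordinate $0$ dropped. For $R\subseteq[V]$ and $n\in\mathcal N:=\{1,2,4,\dots\}\cap[V]$, put
\begin{equation}
\delta_n(a,R):=\min_{u\in\mathcal M}\ \big(\text{$n$-th largest of }|a_v-u_v|,\ v\in R\big),
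\label{eq:delta}
\end{equation}
with value $0$ if $|R|<n$. This is the minimum of finitely many linear programs, so it is attained.

\begin{definition}[Leave-one-out guess]
\label{def:guess}
Split $S$ into two parts by independent fair coins. For $i\in S$, let $R$ be the part that does not contain $i$. For $n\in\mathcal N$, let $u^{R,n}$ be a minimizer in~\eqref{eq:delta}, chosen by a fixed measurable rule from $(a_v)_{v\in R}$ and the references. Set
\[
I_{i,n}:=a(S\setminus i)+u^{R,n}_i+[-\delta_n(a,R),\,\delta_n(a,R)].
\]
Take the smallest $n$ for which $\sgn$ is constant on $I_{i,n}$. Guess $i$ is that constant, or $0$ if there is no such $n$.
\end{definition}

Guess $i$ reads only the references and the votes in $\{0\}\cup S\setminus i$.

\begin{lemma}[Distribution-free guessing]
\label{lem:guess}
Let $a$ have any law on $\mathbb R^{V+1}$. Let $\err(S)$ be the expected number of $i\in S$ whose guess differs from $\sgn a(S)$, where the expectation is over $a$, the references and the split. Then $\|\err\|_j\le C\sqrt V\log^{3/2}V$.
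\end{lemma}

The proof is in Appendix~\ref{app:guess}. For independent signs, the scale $\sqrt V$ is the classical bound on the average sensitivity of a halfspace~\cite{odonnell}. Lemma~\ref{lem:guess} needs no independence, at the price of a few exceptional sets $S$. For binary features there is a stronger, pointwise statement.

\begin{lemma}[Binary decomposition]
\label{lem:binary}
Let $G\neq\varnothing$, and let $f:\{\pm1\}^G\to\{0,1\}$ be the indicator of an intersection of at most $K$ halfspaces. Then $f=g_0+\sum_{i\in G}g_i$, where $g_i$ does not depend on $x_i$ for $i\in G$, and each of the $|G|+1$ terms is at most $C\sqrt{\log K/|G|}$ in absolute value.
\end{lemma}

\begin{proof}
Let $\mathsf E_i$ average $x_i$ uniformly, and put $f_J:=\prod_{i\in J}(I-\mathsf E_i)f$. For $J\ne\varnothing$, the number $|f_J(x)|$ is the absolute top Fourier coefficient of the restriction of $f$ that fixes $x_{G\setminus J}$. It is at most the influence of each coordinate of this restriction. Kane~\cite[Theorem~1]{kane} proved that an intersection of $K\ge2$ halfspaces in $|J|$ variables has total influence $\mathcal O(\sqrt{|J|\log K})$. Hence $\|f_J\|_\infty\le C\sqrt{\log K/(|J|+1)}$ for every $J$.

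Order $G$, and let $J(i)$ be the set of predecessors of $i$. Since $f_J-f_{J\cup i}=\mathsf E_if_J$, telescoping gives $f=f_G+\sum_i\mathsf E_if_{J(i)}$. Take $g_0:=f_G$, and let $g_i$ be the average of $\mathsf E_if_{J(i)}$ over all orders. The bound follows because $|J(i)|$ is uniform on $\{0,\dots,|G|-1\}$.
\end{proof}

\subsection{Acquisition policy and budget}
\label{sec:policy}

Let $L$ be the constant in Assumption~\ref{as:main} below. For a large absolute constant $C_0$, set
\[
\kappa:=\begin{cases}
C_0K\log^{3/2}V/\sqrt V&\text{in general},\\
C_0\log K/V&\text{for binary features},
\end{cases}
\]
\[
m:=\big\lceil\sqrt{(1+L)KVT}\,\big\rceil,\qquad
\beta:=\frac1{\log V},\qquad
\gamma:=\frac1{\sqrt T},\qquad
\eta:=\frac{W^\beta}{\sqrt{\kappa WT}} .
\]
The learner buys all features for $2m$ rounds. The first $m$ samples give the empirical class means $\hat\theta$, with mean zero for an unseen class. These means are never changed. The next $m$ samples are stored as $\lfloor m/V\rfloor$ disjoint \emph{groups} of size $V$.

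It then runs Online Mirror Descent (OMD) over $\Delta_q$ with the Tsallis potential $\psi(p):=-\sum_Sp(S)^{1-\beta}/(\beta(1-\beta))$. Exponents close to one were used for feedback graphs in~\cite{zimmert,eldowa}. The first iterate $p_{2m+1}$ minimizes $\psi$ on $\Delta_q$. In round $t$ the learner buys $[V]$ with probability $\gamma$ and otherwise draws $S_t\sim p_t$. It predicts with $\hat\theta$ and updates
\[
p_{t+1}:=\arg\max_{p\in\Delta_q}\ \eta\langle\hat r_t,p\rangle-D_\psi(p,p_t),
\]
where $D_\psi$ is the Bregman divergence and $\hat r_t$ is defined next. From the first purchase that it cannot afford, it buys nothing more.

\subsection{Reward estimates}
\label{sec:estimates}

Let $r_t(S)\in\{0,1\}$ indicate that the rule with means $\hat\theta$ is correct on $X_{t,S}$. Define
\[
P_t(A):=\gamma+(1-\gamma)\sum_{S\supseteq A}p_t(S),
\qquad
O_t(A):=\frac{\one\{A\subseteq S_t\}}{P_t(A)} .
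\]
The \emph{plain} estimate of the reward is $r_t(S)O_t(S)$. We use it whenever $|S|<V/4$. Larger sets are treated as follows.

\subsubsection{General features}
Pick one group uniformly at random. For each $s\in[K-1]$, convert the current sample and the samples of the group into votes, giving a sample with label $y$ the rival $y+s$ modulo $K$. Apply Definition~\ref{def:guess}, and let $g_{S,i}\in\{0,1\}$ be the reward implied by the $K-1$ guesses with index $i$. As in doubly robust estimation~\cite{dudik}, set
\begin{equation}
\hat r_t(S):=\frac1{|S|}\sum_{i\in S}\Big[g_{S,i}\,O_t(S\setminus i)+\big(r_t(S)-g_{S,i}\big)O_t(S)\Big].
\label{eq:est-real}
\end{equation}

\subsubsection{Binary features}
Let $G:=\{i\in S:P_t(S\setminus i)\ge2P_t(S)\}$. If $|G|<|S|/2$, use the plain estimate. Otherwise fix the label and the features outside $G$. The reward, as a function of the features in $G$, is then an intersection of $K-1$ halfspaces. With the terms from Lemma~\ref{lem:binary}, set
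\begin{equation}
\hat r_t(S):=g_0\,O_t(S)+\sum_{i\in G}g_i\,\frac{\one\{S_t\cap S=S\setminus i\}}{P_t(S\setminus i)-P_t(S)} .
\label{eq:est-bin}
\end{equation}

Each of these estimates uses only observed features. Each has conditional mean $\mu(S;\hat\theta)$ given the past, because $S_t$ is drawn independently of the current sample, the group and the splits.

\section{Regret Analysis}
\label{sec:regret}

\begin{assumption}
\label{as:main}
For all $S$ and $\theta$,
$\ \mu^*(S)-\mu(S;\theta)\le L\sum_y\Pr(Y=y)\,\|\theta_y-\theta_y^*\|_2^2$.
\end{assumption}

At $\theta=\theta^*$, this says that the nearest-mean rule is Bayes optimal. A condition of this kind is implicit in~\cite{odeh}, since without it a nearest-mean learner can have linear regret. Given optimality, the inequality follows from the smoothness assumed there. Indeed, if each $\mu(S;\cdot)$ is $L_0$-smooth within distance $\varrho$ of $\theta^*$, then its gradient vanishes at $\theta^*$, and $L=\max\{L_0/2,\varrho^{-2}\}/\min_y\Pr(Y=y)$ works. The shape of the class-conditional laws is otherwise unknown.

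\begin{theorem}[Lower bound]
\label{thm:lower}
Let $d\le2\log V$ and $k$ be odd positive integers with $|k-V/2|\le1$. Let $K=2$, $c_v=1/V$, $q=k/V$ and $T\ge V^48^V$. For every learner there is a law $\mathcal P$, satisfying Assumption~\ref{as:main} with $L=V^4$, such that
\[
\regret(T)\ge\frac1C\sqrt{\frac{2^V\,T}{\sqrt d\;V^{1+1/(2d)}}}\,.
\]
Under $\mathcal P$ each paid feature takes $d+1$ values, which are $\pm1$ when $d=1$. The class means depend only on $V$ and $d$, and every $\mu(S;\cdot)$ is constant near $\theta^*$.
\end{theorem}

\begin{proof}[Proof sketch]
Each paid feature is the average of $d$ slightly biased coins, so the optimal rule is a majority vote. All sets of size $k$ are equally good, and using any other size wastes budget. We perturb the law by the part of the majority function on a hidden set $S$ that involves every feature of $S$. Only supersets of $S$ can detect the change. If this part has squared norm $w$, the regret is $\Omega(\sqrt{wWT})$, and $w$ is bounded below using the Fourier spectrum of majority. Appendix~\ref{app:lower} gives the full proof.
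\end{proof}

\begin{theorem}[Upper bound]
\label{thm:upper}
Under Assumption~\ref{as:main}, for all costs, $q$, $K$ and $T$, \emph{LOO-Bandit} satisfies
\[
\regret(T)\le\frac Cq\sqrt{(1+L)KVT}+
\begin{cases}
C\log^{7/4}V\,\sqrt{K\,2^VT/V}&\text{in general},\\[2pt]
C\log V\,\sqrt{2^VT\log K/V^{3/2}}&\text{for binary features}.
\end{cases}
\]
\end{theorem}

\begin{proof}[Proof sketch]
By Lemmas~\ref{lem:guess} and~\ref{lem:binary}, the second moment of $\hat r_t(S)$ is at most $\kappa$ times $1/P_t(S)+\sum_{i\in S}1/P_t(S\setminus i)$, except on a small family of sets. A partition of the lattice into $W$ chains controls both terms. OMD then behaves as if there were $\kappa W$ arms. Appendix~\ref{app:upper} gives the full proof.
\end{proof}

Apply Theorem~\ref{thm:lower} with an odd $d\in[\log V,2\log V]$ and with $d=1$. Together with Theorem~\ref{thm:upper}, this determines the power of $V$ in both cases.

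\begin{corollary}
\label{cor:minimax}
Take $K$, $L$, the costs, $q$ and $T$ as in Theorem~\ref{thm:lower}. Let $R^*$ be the minimax regret over all laws satisfying Assumption~\ref{as:main}, and let $R^*_{\rm bin}$ be the minimax regret over those with binary features. Then
\[
\frac1{C\log^{1/4}V}\le\frac{R^*}{V^{-1/2}\sqrt{2^VT}}\le C\log^{7/4}V,
\qquad
\frac1C\le\frac{R^*_{\rm bin}}{V^{-3/4}\sqrt{2^VT}}\le C\log V .
\]
\end{corollary}

The horizon required here is roughly $W^3$. The cube of the independence number is also the horizon beyond which the $\sqrt T$ rate is known to hold for feedback graphs~\cite{kocak}.

\section{Conclusion}
\label{sec:conclusion}

The Sperner width overstates the difficulty of acquiring features for a nearest-mean classifier. For two classes and long horizons, the bound of~\cite{odeh} can be improved by a further factor $V^{1/4}$ and no more, up to powers of $\log V$. For binary features the corresponding factor is $V^{1/2}$. These results are statistical: like the combinatorial policy of~\cite{odeh}, our algorithm keeps a score for every subset. The hard instances have dependent features, so they do not apply to a learner who is promised conditional independence. We leave open the optimal dependence on $K$, and whether Theorem~\ref{thm:lower} is tight for each fixed $d\ge3$.

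\appendix

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Laws that agree on small sets of coordinates are a standard tool for lower bounds with missing attributes~\cite{bullins}, and our last step is the change of measure of~\cite{auer}. The work lies in keeping the nearest-mean rule optimal on all subsets without losing a power of $V$.

Write $N:=kd=2h+1$, $\tau:=1/(4Vd)$ and $W':=\binom Vk=\Theta(2^V/\sqrt V)$. Let $b_r:=\binom{2r}r4^{-r}$. This sequence decreases, and $b_r\ge1/(2\sqrt{r+1})$.

\paragraph*{Base Instance}
Let $Y$ be uniform on $\{\pm1\}$. Independently of $Y$, draw independent variables $Z_0,\dots,Z_V$ as follows. The variable $Z_0$ is a $\pm1$ coin with mean $\tau/2$. For $v\ge1$, $Z_v$ is the sum of $d$ independent $\pm1$ coins with mean $\tau$. Denote the law of $Z$ by $Q_0$, and set $X:=YZ/d$.

The class means are $\theta^*_y=y\,(\tau/(2d),\tau,\dots,\tau)$. Writing $Z(A):=\sum_{v\in A}Z_v$ for $A\subseteq[V]$, we have
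\begin{equation}
\|X_A-\theta^*_{-1,A}\|_2^2-\|X_A-\theta^*_{+1,A}\|_2^2=\frac{4\tau Y}d\Big(Z(A)+\frac{Z_0}{2d}\Big).
\label{eq:stat}
\end{equation}
Since $Z(A)$ is an integer, the nearest-mean rule is correct exactly when $Z(A)+Z_0/2>0$.

Let $\rho:=\frac{1+\tau}{1-\tau}$ and $\rho_0:=\frac{1+\tau/2}{1-\tau/2}$, so that $\rho\ge\rho_0^2$. Then
\begin{equation}
\frac{Q_0(Z_A=z_A)}{Q_0(Z_A=-z_A)}=\rho^{z(A)}\rho_0^{z_0}\ge\rho_0
\qquad\text{whenever } z(A)+z_0/2>0 .
\label{eq:lr}
\end{equation}
Hence the rule is Bayes optimal on every $A$.

\paragraph*{Price of Leaving Layer $k$}
Let $M_\ell$ be the probability that $\ell$ coins of mean $\tau$ have a positive majority, with ties decided by $Z_0$. The accuracy on $A$ is $M_{d|A|}$. A sum of $2r$ coins is zero with probability $t_r:=b_r(1-\tau^2)^r$. If it is positive with probability $\sigma_r$, then
\[
M_{2r-1}=\sigma_r+\tfrac12t_r,\qquad
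M_{2r}=\sigma_r+\tfrac{1+\tau/2}2\,t_r,\qquad
M_{2r+1}=\sigma_r+\tfrac{1+\tau}2\,t_r .
\]
The first identity, for $r\ge1$, follows by deleting a uniformly random coin. Thus $M_{\ell+1}-M_\ell=\tau t_{\lceil\ell/2\rceil}/4$. So $M$ is concave, and its slopes on the two sides of $N$ are $\tau t_h/4$ and $\tau t_{h+1}/4$. Let $\lambda>0$ be their average and $\Gamma$ half their difference. With $\Lambda(A):=M_N+\lambda d(|A|-k)$, we obtain
\begin{equation}
M_{d|A|}\le\Lambda(A)-\Gamma\,\one\{|A|\ne k\},
\qquad
\Gamma\ge\frac{\tau t_h}{8(2h+2)}\ge\frac1{C(Vd)^{5/2}} .
\label{eq:line}
\end{equation}
A learner that stops early can only gain by continuing with $S_t=\varnothing$, so we assume that it plays all $T$ rounds. The budget gives $\sum_t|S_t|\le kT$, and therefore
\begin{equation}
\sum_{t=1}^T\Lambda(S_t)\le TM_N .
\label{eq:budget}
\end{equation}

\paragraph*{Top Component of Majority}
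Fix $S$ with $|S|=k$. Let $U$ be the law of $(Z_v)_{v\in S}$ when the coins are fair, and let $\mathsf E_v$ average $z_v$ under $U$. Define
\[
F_S:=\prod_{v\in S}(I-\mathsf E_v)\,\sgn z(S),
\qquad
w:=\E_U[F_S^2]=\E_U[F_S\sgn Z(S)].
\]
The two expressions for $w$ agree because the product is an orthogonal projection. We have $|F_S|\le2^k$, $w\le1$, and $\mathsf E_vF_S=0$ for $v\in S$.

View $\sgn z(S)$ as the majority of $N$ coins in $k$ blocks of size $d$. Then $F_S$ keeps exactly the Fourier characters that meet every block. A character of degree $2r+1$ has a coefficient of absolute value $b_h\binom hr/\binom{2h}{2r}$~\cite[Theorem~5.19]{odonnell}. The total squared weight at this degree is
\[
\binom N{2r+1}b_h^2\binom hr^2\Big/\binom{2h}{2r}^2=\frac N{2r+1}\,b_hb_rb_{h-r}\ge b_h^2\,b_{h-r}.
\]
A uniformly random character of this degree omits $2s$ coins, where $s=h-r$. It omits a whole block with probability at most $k(2s/N)^d$. This is at most $1/2$ when $s\le s^*:=\frac N2(2k)^{-1/d}$. Since $\lfloor s^*\rfloor\le h$,
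\begin{equation}
w\ge\frac{b_h^2}2\sum_{0\le s\le s^*}b_s\ge\frac{\sqrt{s^*}}{CN}\ge\frac1{C\sqrt{Vd}\;V^{1/(2d)}} .
\label{eq:w}
\end{equation}
In particular, $w\ge1/(CV)$.

\paragraph*{Perturbed Instances}
Set $\varepsilon:=\sqrt{W'/(32wT)}$. The condition on $T$ gives $\varepsilon\le2^{-V}$. Hence $\varepsilon\le\Gamma$ and $2^{k+1}\varepsilon\le\tau/4$. Write $z=(z',z'')$ with $z'=(z_v)_{v\in S}$, and define
\[
Q_S(z):=Q_0(z)+\varepsilon\,U(z')F_S(z')\,Q_0(z'')=Q_0(z)\big(1+\xi(z')\big),
\qquad
\xi(z'):=\frac{\varepsilon\,U(z')F_S(z')}{Q_0(z')} .
\]
Because $Q_0(z')/U(z')\ge(1-\tau)^N\ge1/2$, we have $|\xi|\le\tau/4$. Also $\E_{Q_0}\xi=0$, so $Q_S$ is a probability law. As before, $Y$ is independent of $Z$ and $X=YZ/d$. The new instance has four properties.

\emph{(i) Marginals.} If $A\not\supseteq S$, then $Z_A$ has the same law as under $Q_0$, because $\mathsf E_vF_S=0$ for $v\in S\setminus A$. In particular, the class means are unchanged.

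\emph{(ii) Optimality.} The ratio in~\eqref{eq:lr} changes by a factor of at most $\frac{1+\tau/4}{1-\tau/4}<\rho_0$. The nearest-mean rule therefore remains Bayes optimal on every subset.

\emph{(iii) Accuracies.} The accuracy on $S$ rises by $\varepsilon\,\E_U[F_S\,(1+\sgn Z(S))/2]=\varepsilon w/2$. On a proper superset of $S$ it rises by at most $\varepsilon\,\E_U|F_S|\le\Gamma$. Elsewhere it is unchanged. By~\eqref{eq:line},
\begin{equation}
\mu^*(A)\le\Lambda(A)+\tfrac12\varepsilon w\,\one\{A=S\}\quad\text{under }Q_S,
\label{eq:perturbed}
\end{equation}
with equality at $A=S$.

\emph{(iv) Information.} Since $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$, we have $\mathrm{KL}(Q_0\|Q_S)\le\E_{Q_0}\xi^2\le2\varepsilon^2w$.

We now verify Assumption~\ref{as:main} for $Q_0$ and every $Q_S$. The statistic~\eqref{eq:stat} is always at least $2\tau/d^2$ in absolute value. Moving each class mean by at most $\varrho:=\tau/(6d^2\sqrt{V+1})$ changes it by at most $10\varrho\sqrt{V+1}<2\tau/d^2$. No prediction changes, so $\mu(A;\theta)=\mu^*(A)$ in this neighborhood. Outside it, the sum in Assumption~\ref{as:main} is at least $\varrho^2/2$. The assumption thus holds with $L=2/\varrho^2\le CV^3d^6\le V^4$.

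\paragraph*{Overall Lower Bound}
Let $T_S$ count the rounds with $S_t=S$, and let $T_{\ne}$ count those with $|S_t|\ne k$. Write $\E_0$ and $\E_S$ for expectations under $Q_0$ and $Q_S$. Any learner satisfies $\E[\REW]\le\E\sum_t\mu^*(S_t)$, and the benchmark can play a fixed set of size $k$ in every round.

Suppose first that $\E_0T_{\ne}>T/W'$. By~\eqref{eq:line} and~\eqref{eq:budget}, the regret under $Q_0$ is at least $\Gamma T/W'$. This is at least $\sqrt{W'T}\ge\sqrt{wW'T}$, because $W'^3/\Gamma^2\le C8^VV^{7/2}d^5\le T$.

Otherwise, choose $S$ of size $k$ with $\E_0T_S\le T/W'$. By~(i), only rounds with $S_t\supseteq S$ distinguish $Q_S$ from $Q_0$, and there are at most $T_S+T_{\ne}$ of them. By~(iv) and the chain rule, the divergence between the two laws of the history is at most $2\varepsilon^2w\cdot2T/W'=1/8$. Pinsker's inequality gives $\E_ST_S\le T/W'+T/4\le T/2$. By~\eqref{eq:budget} and~\eqref{eq:perturbed}, the regret under $Q_S$ is at least
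\[
\tfrac12\varepsilon w\,(T-\E_ST_S)\ge\tfrac14\varepsilon wT=\tfrac14\sqrt{wW'T/32}.
\]
In both cases, \eqref{eq:w} completes the proof. \qed

\section{Proof of Lemma~\ref{lem:guess}}
\label{app:guess}

The proof is a dichotomy. If $a$ is close to the span of a few references, the hidden vote can be imputed. If it is far from every such span, $a(S)$ is rarely close to zero.

\paragraph*{Small-Ball Estimate}
We need Hal\'asz's inequality~\cite{halasz} with explicit dependence on the dimension. Versions of this kind are due to Howard and Oskolkov and to Ferber, Jain and Zhao (see~\cite{fjz}, which also uses disjoint bases). We include a proof of the form that we use.

\begin{lemma}
\label{lem:halasz}
Let $x_1,\dots,x_V\in\mathbb R^j$ and $n\ge1$. Suppose that for every $\omega\in\mathbb R^j$, at least $n$ indices $v$ satisfy $|\langle\omega,x_v\rangle|\ge\|\omega\|_\infty$. Then, for any $x_0\in\mathbb R^j$ and a uniformly random $S\subseteq[V]$,
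\[
\Pr\Big(\big\|x_0+\textstyle\sum_{v\in S}x_v\big\|_\infty\le2\Big)\le\big(Cj^{3/2}/\sqrt n\big)^j .
\]
\end{lemma}

\begin{proof}
We extract $h:=\lceil n/j\rceil$ disjoint bases, one at a time. Before each step fewer than $n$ vectors have been removed. So for every $\omega$, some remaining vector satisfies $|\langle\omega,x_v\rangle|\ge\|\omega\|_\infty$, and the remaining vectors span $\mathbb R^j$. Choose $j$ of them whose matrix $H$ has the largest absolute determinant. By Cramer's rule, each remaining vector is $H\alpha$ with $\|\alpha\|_\infty\le1$. Thus $\|H^\top\omega\|_1\ge\|\omega\|_\infty$ for all $\omega$, and the singular values of $H$ are at least $1/j$.

Now let $\omega$ be a standard Gaussian vector. Then $\one\{\|x\|_\infty\le2\}\le e^{2j}e^{-\|x\|_2^2/2}=e^{2j}\,\E e^{\mathrm i\langle\omega,x\rangle}$. Average over $S$ and apply H\"older's inequality to the $h$ bases. The probability is at most
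\[
e^{2j}\,\E\prod_{v=1}^V\big|\cos\tfrac12\langle\omega,x_v\rangle\big|
\le e^{2j}\max_H\ \E\prod_{l=1}^j\big|\cos\tfrac12(H^\top\omega)_l\big|^h .
\]
The covariance of $H^\top\omega$ is at least $j^{-2}I$. So $H^\top\omega$ has the law of $\zeta'+\zeta/j$, where $\zeta$ is standard Gaussian and independent of $\zeta'$. Given $\zeta'$, the coordinates are independent, and each has density at most $Cj$ modulo $2\pi$. Since $\int_0^{2\pi}|\cos(x/2)|^h\,dx\le C/\sqrt h$, the last expectation is at most $(Cj/\sqrt h)^j$.
\end{proof}

\paragraph*{Small Margins Are Rare}
Write $\delta_n:=\delta_n(a,[V])$, and define
\[
E_n(S):=\{\delta_n>0\text{ and }|a(S)|\le2\delta_n\},
\qquad
\phi_n(S):=\Pr(E_n(S)).
\]
We claim that
\begin{equation}
\|\phi_n\|_j\le Cj^{3/2}/\sqrt n\qquad(n\in\mathcal N).
\label{eq:phi}
\end{equation}
The argument uses exchangeability, in the spirit of inference dimension~\cite{klmz}. Put $a^0:=a$. For $l\in\{0,\dots,V\}$, let $\delta^l$ be $\delta_n(a^l,[V])$ computed with the other $V$ vectors as references. Let $J(S)$ be the number of $l$ with $\delta^l>0$ and $|a^l(S)|\le2\delta^l$. By symmetry, $\phi_n(S)=\E J(S)/(V+1)$.

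Fix all $V+1$ vectors, and take any $j$ indices $l$ with $\delta^l>0$. Let $x_v:=(a^l_v/\delta^l)_l\in\mathbb R^j$ for $0\le v\le V$. Given $\omega\ne0$, pick $l$ with $|\omega_l|=\|\omega\|_\infty$. Then
\[
\langle\omega,x_v\rangle=\omega_l\,(a^l_v-u_v)/\delta^l\qquad(v\in[V])
\]
for some $u$ in the span of the other $j-1$ chosen vectors. By the definition of $\delta^l$, at least $n$ coordinates satisfy $|a^l_v-u_v|\ge\delta^l$. So Lemma~\ref{lem:halasz} applies. Summing over the choices of $j$ indices gives
\[
2^{-V}\sum_S\binom{J(S)}j\le\binom{V+1}j\big(Cj^{3/2}/\sqrt n\big)^j .
\]
Since $(J-j)_+^j\le j!\binom Jj$, we get $\|J\|_j\le j+C(V+1)j^{3/2}/\sqrt n$. This holds for every value of the vectors, so Minkowski's inequality yields~\eqref{eq:phi}.

\paragraph*{The Fits Generalize}
Fix $S$, $a$ and the references. Consider the family
\[
\mathcal D:=\big\{\{v\in S:|a_v-u_v|>\delta\}\ :\ u\in\mathcal M,\ \delta\ge0\big\},
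\]
which does not depend on the split. On each of the at most $V^{j-1}$ subspaces in $\mathcal M$, a member is determined by the signs of at most $2V$ affine functions of $j$ real parameters. There are at most $(4V+1)^j$ such sign patterns, so $|\mathcal D|\le V^{3j}$.

By Hoeffding's inequality, a fixed set $D$ has less than a quarter of its elements in one of the two parts with probability at most $2e^{-|D|/8}$. Call the split \emph{good} if this happens for no $D\in\mathcal D$ with $|D|\ge40j\log V$. By a union bound, the split is good with probability at least $1-1/V$.

For a part $R$ and $n\in\mathcal N$, let $D_{R,n}:=\{v\in S:|a_v-u^{R,n}_v|>\delta_n(a,R)\}$. This set belongs to $\mathcal D$ and has fewer than $n$ elements in $R$. For a good split, therefore,
\begin{equation}
|D_{R,n}|\le4n+40j\log V .
\label{eq:D}
\end{equation}

\paragraph*{Counting Wrong Guesses}
Let $n^*$ be the smallest $n\in\mathcal N$ for which $E_n(S)$ fails. If there is none, let $n^*$ be the first power of two above $V$. In both cases,
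\[
n^*\le1+\sum_{n\in\mathcal N}n\,\one\{E_n(S)\}.
\]
Suppose that $n^*\le V$. Take $i\in S$, let $R$ be the part not containing $i$, and suppose that $i\notin D_{R,n}$ for all $n\le n^*$. Then each $I_{i,n}$ with $n\le n^*$ contains $a(S)$. The interval $I_{i,n^*}$ has length $2\delta_{n^*}(a,R)\le2\delta_{n^*}$. Since $E_{n^*}(S)$ fails, this interval is either a point or shorter than $|a(S)|$, so $\sgn$ is constant on it. The guess is therefore read from an interval that contains $a(S)$, and it is correct.

By~\eqref{eq:D}, a good split thus gives at most $16n^*+C\log^3V$ wrong guesses. This is trivially true when $n^*>V$. Bad splits add at most $1$ to the expectation. Hence
\[
\err(S)\le C\log^3V+16\sum_{n\in\mathcal N}n\,\phi_n(S).
\]
The lemma follows from~\eqref{eq:phi} and $\sum_{n\in\mathcal N}\sqrt n\le C\sqrt V$. \qed

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

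The regret is at most $T$, so we may assume $T\ge2^V/V^2$ and $T>2m$. We first analyze the algorithm without its stopping rule, and we charge for the budget at the end. Write $\E_t$ for expectation given the history before round $t$.

\paragraph*{Second Moments}
We claim that, with probability at least $1-1/T$ over the initialization, there is a family $\mathcal E$ of at most $W/V$ sets such that for all $t>2m$,
\begin{equation}
\E_t\,\hat r_t(S)^2\le
\begin{cases}
\displaystyle\kappa\Big(\frac1{P_t(S)}+\sum_{i\in S}\frac1{P_t(S\setminus i)}\Big)&S\notin\mathcal E,\\[10pt]
4/P_t(S)&S\in\mathcal E .
\end{cases}
\label{eq:var}
\end{equation}
Put the sets with $|S|<V/4$ into $\mathcal E$. There are at most $2^Ve^{-V/8}$ of them, and they use the plain estimate.

\emph{Binary features.} No other set is exceptional. In~\eqref{eq:est-bin} the indicators are of disjoint events, $|G|\ge V/8$, and $P_t(S\setminus i)-P_t(S)\ge P_t(S\setminus i)/2$. So Lemma~\ref{lem:binary} gives~\eqref{eq:var}. If the plain estimate is used instead, at least $V/8$ indices satisfy $P_t(S\setminus i)<2P_t(S)$. Then $1/P_t(S)\le\frac{16}V\sum_{i\in S}1/P_t(S\setminus i)$, which again gives~\eqref{eq:var}.

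\emph{General features.} Condition on $\hat\theta$. For each shift $s$, the vote vectors of the current sample and of a group are i.i.d. Let $\err_\Sigma$ be the sum of $\err$ over the $K-1$ shifts. Lemma~\ref{lem:guess} gives $\|\err_\Sigma\|_j\le CK\sqrt V\log^{3/2}V$. Add to $\mathcal E$ the sets with $\err_\Sigma(S)>e^2\|\err_\Sigma\|_j$. By Markov's inequality there are at most $2^Ve^{-2j}\le2^V/V^2$ of them, so $|\mathcal E|\le W/V$.

Let $\overline{\err}(S)$ be the expected number of $i$ with $g_{S,i}\ne r_t(S)$, given the stored groups. It is an average of $\lfloor m/V\rfloor$ i.i.d.\ variables in $[0,V]$, each with mean at most $\err_\Sigma(S)$. By Hoeffding's inequality, $\overline{\err}(S)\le\err_\Sigma(S)+\sqrt V$ for all $S$, except with probability $2^V\exp(-2\lfloor m/V\rfloor/V)\le1/T$. Jensen's inequality applied to~\eqref{eq:est-real} gives
\[
\E_t\,\hat r_t(S)^2\le\frac2{|S|}\Big(\frac{\overline{\err}(S)}{P_t(S)}+\sum_{i\in S}\frac1{P_t(S\setminus i)}\Big).
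\]
The right side is always at most $4/P_t(S)$. For $S\notin\mathcal E$ it gives the first line of~\eqref{eq:var}.

In both cases we also have $|\hat r_t(S)|\le\sqrt{\kappa V}/\gamma$. Therefore $\eta|\hat r_t(S)|\le\sqrt V\,W^{\beta-1/2}\le1/2$.

\paragraph*{Summing over Chains}
\begin{lemma}
\label{lem:chain}
Let $\nu\ge0$ and $P>0$ be functions on subsets of $[V]$. Suppose that every chain with least element $A$ has total $\nu$-mass at most $P(A)$. Then
\[
\sum_A\frac{\nu(A)^{1+\beta}}{P(A)}\le\frac{W^{1-\beta}}\beta\Big(\sum_A\nu(A)\Big)^\beta .
\]
\end{lemma}

\begin{proof}
By the theorems of Sperner and Dilworth, the lattice splits into $W$ chains. List one chain from the top, with masses $\nu_1,\nu_2,\dots$ and partial sums $s_1,s_2,\dots$, omitting sets of mass zero. It contributes at most $\sum_l\nu_ls_l^{\beta-1}\le\int_0^sx^{\beta-1}dx=s^\beta/\beta$, where $s$ is its total mass. Sum over the chains and use concavity.
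\end{proof}

The exponent $\beta>0$ matters here. At $\beta=0$, geometric masses make a single chain contribute an amount proportional to its length.

Apply Lemma~\ref{lem:chain} with $P=P_t$, first to $\nu=p_t$ and then to $\nu(A)=\sum_{i\notin A}p_t(A\cup i)$. The second choice satisfies the hypothesis because the members of a chain have different sizes, so no set $A\cup i$ is counted twice. Its total mass is at most $V$, and $V^\beta=e$. It also satisfies $\sum_{i\notin A}p_t(A\cup i)^{1+\beta}\le\nu(A)^{1+\beta}$. For the exceptional sets, $P_t\ge p_t$ and $\sum_{S\in\mathcal E}p_t(S)^\beta\le|\mathcal E|^{1-\beta}\le eW^{1-\beta}/V$. With~\eqref{eq:var}, these bounds give
\begin{equation}
\sum_Sp_t(S)^{1+\beta}\,\E_t\,\hat r_t(S)^2\le C\kappa W^{1-\beta}/\beta .
\label{eq:stability}
\end{equation}

\paragraph*{Mirror Descent}
The iterates have positive coordinates, because $q>0$ and $\nabla\psi$ diverges at the boundary. Define $\tilde p$ by $\nabla\psi(\tilde p)=\nabla\psi(p_t)+\eta\hat r_t$. Coordinatewise, $\tilde p=p_t(1-\beta z)^{-1/\beta}$ with $z:=\eta p_t^\beta\hat r_t\in[-\frac12,\frac12]$. Hence $|\tilde p-p_t|\le2p_t|z|$, and
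\[
D_\psi(p_t,\tilde p)\le\eta\langle\hat r_t,\tilde p-p_t\rangle\le2\eta^2\sum_Sp_t(S)^{1+\beta}\hat r_t(S)^2 .
\]
Let $p^*$ attain $\OPTLP$. Since $p_{t+1}$ is the Bregman projection of $\tilde p$ onto $\Delta_q$, the three-point identity gives
\[
\eta\langle\hat r_t,p^*-p_t\rangle\le D_\psi(p^*,p_t)-D_\psi(p^*,p_{t+1})+D_\psi(p_t,\tilde p).
\]
The initial divergence is at most $\psi(p^*)-\psi(p_{2m+1})\le2^{V\beta}/(\beta(1-\beta))\le CW^\beta/\beta$, as $2^V\le(V+1)W$. Sum over $t$, and use unbiasedness and~\eqref{eq:stability}. Conditionally on any initialization for which~\eqref{eq:var} holds,
\begin{equation}
\E\sum_{t>2m}\big\langle\mu(\cdot\,;\hat\theta),\,p^*-p_t\big\rangle
\le\frac C\beta\Big(\frac{W^\beta}\eta+\eta T\kappa W^{1-\beta}\Big)
\le C\log V\,\sqrt{\kappa WT}.
\label{eq:omd}
\end{equation}

\paragraph*{Remaining Losses}
The initialization loses at most $2m$, the forced purchases of $[V]$ at most $\gamma T$, and the failure of~\eqref{eq:var} at most $1$.

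Suppose that class $y$ occurs $m_y$ times in the first $m$ rounds. Then
\[
\E\|\hat\theta_y-\theta^*_y\|_2^2\le\E\,\frac{2(V+1)}{m_y+1}\le\frac{2(V+1)}{m\Pr(Y=y)} .
\]
By Assumption~\ref{as:main}, replacing $\mu^*$ by $\mu(\cdot\,;\hat\theta)$ in the benchmark loses at most $2LK(V+1)T/m\le4m$.

It remains to restore the stopping rule. After the initialization, each round has conditional expected cost at most $q+\gamma$. The cost up to round $t$ is thus at most $2m+(q+\gamma)t+\Xi$, where $\Xi$ is the maximum absolute value of a martingale with increments in $[-1,1]$. Doob's inequality gives $\E\,\Xi\le2\sqrt T$. If the purchase in round $t$ is the first unaffordable one, then $q(T-t)<2m+\gamma T+\Xi$. The expected number of affected rounds is therefore at most $Cm/q$.

Adding these losses to~\eqref{eq:omd} gives
\[
\regret(T)\le C\log V\,\sqrt{\kappa WT}+Cm/q .
\]
Substituting $m$, the two values of $\kappa$, and $W\le2^V/\sqrt V$ proves the theorem. \qed

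\end{document}
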